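\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\tO}{\widetilde{O}}

\title{\textbf{A Sharp Threshold for Spectral Structured Prediction\\ on Smoothed Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral structured prediction reads binary node labels from the signs of the dominant eigenvector of a noisy signed adjacency matrix.
We ask how many random edges must be added to an arbitrary graph for this method to work.
If each pair of the $n$ nodes is added with probability $r$ and each edge is flipped with probability $p$, then almost all labels are recovered on every base graph if and only if $nr^2\to\infty$.
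The threshold for recovering all labels is $J(p)\,nr^2=\log n$, with an explicit constant $J(p)$.
At this density, the smallest possible cosine between the eigenvector and the ground truth is $(1+o(1))\sqrt{27r/4}$.
Thus every sign can be correct while the two vectors are asymptotically orthogonal.
In contrast, after adding polylogarithmically many random edges per node, the accuracy can remain arbitrarily close to that of guessing.
Our guarantees assume neither an eigen gap nor comparable degrees.
They rest on an invariant cone, which also gives a guarantee for fixed graphs.
\end{abstract}

\section{Introduction}

Many prediction tasks in vision and language ask for a whole vector of labels, given noisy evidence about which pairs of labels agree.
Globerson et al.~\cite{globerson} isolated the role of the underlying graph through a simple model: every node has a hidden sign, and every edge reports the product of the signs at its ends, incorrectly with probability $p$.
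Recovery in this model has been analyzed for combinatorial algorithms on special graphs~\cite{globerson,foster} and for semidefinite programming~\cite{abbs,bello}.
Zheng and Honorio~\cite{zheng} recently studied a much cheaper method, which outputs the signs of the dominant eigenvector of the observed matrix.
They bound the angle between this eigenvector and the ground truth, and deduce from a small angle that most signs are correct.

A standard remedy for an unfavorable graph is to add Erd\H{o}s--R\'enyi edges to it~\cite{krs,bello}.
Corollary~5 of~\cite{zheng} asserts that $\log^6 n$ such edges per node suffice for the spectral method on every connected graph.
However, a small clique can attract a dominant eigenvector, a known weakness of spectral methods~\cite{jmr}, and a sparse perturbation does not undo this.
A large angle does not settle the matter either.
When $p=0$, the Perron--Frobenius theorem makes all signs correct on every connected graph, whatever the angle.
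This leads to our question: \emph{how many random edges make the signs correct on every graph?}

We answer it with a sharp constant.
The required number of random edges per node is $\sqrt{n\log n/J(p)}$ for exact recovery, and any number much larger than $\sqrt n$ for almost exact recovery.
Between these scales we determine the worst-case error exponent and the worst-case angle.
We also show that Corollary~5 of~\cite{zheng} does not hold for all connected graphs, and we give a guarantee for fixed graphs in terms of walks of length three.

The entrywise analyses closest to ours~\cite{afwz,dhara,bhaskara,lee} use a spectral gap to compare the observed eigenvector with a deterministic one.
In our setting the gap can be polynomially smaller than the norm of the noise.
We instead prove that the noisy matrix preserves a cone of almost positive vectors.

\section{Preliminaries}

This section fixes the notation and describes the model.

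\subsection{Notation}

Inequalities and absolute values of vectors and matrices are entrywise.
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $e_j$ for a standard basis vector, $\one$ for the all-ones vector, and $\one_S$ for the indicator of a set $S$.
A symmetric matrix $B$ has eigenvalues $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, and $v_1(B)$ is an eigenvector for $\lambda_1(B)$.
A graph $G$ on $V=\{1,\dots,n\}$, with $n\ge3$, has adjacency matrix $E$ and degrees $d_j$.
As in~\cite{zheng}, $\theta(v,y)$ is the angle between two vectors, and
\[
\rho(v,y)=\tfrac1n\max\big(|\{i: v_iy_i>0\}|,\ |\{i: v_iy_i<0\}|\big)
\]
is their proportion of sign agreements.

\subsection{Inference on Smoothed Graphs}

Let $P\in[0,1]^{n\times n}$ be symmetric.
Each pair $i<j$ is an edge of $G$ independently with probability $P_{ij}$.
There are no loops, so the diagonal of $P$ is only a convention.
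Given labels $y^*\in\{-1,+1\}^n$, we observe the symmetric matrix with entries
\[
A_{ij}=E_{ij}\,y_i^*y_j^*z_{ij},
\]
where the $z_{ij}$, $i<j$, are independent of each other and of $G$, and equal $-1$ with probability $p$ and $+1$ otherwise.
We seek $y^*$ up to a global sign, which node observations can then resolve~\cite{globerson,bello}.
Conjugating $A$ by the diagonal matrix of labels reduces everything to $y^*=\one$, and all proofs assume this.

We call $P$ \emph{$r$-smoothed} if all its entries are at least $r$.
The main example is the union $G'\cup G(n,r)$ of a fixed base graph and an Erd\H{o}s--R\'enyi graph.
Throughout,
\[
N=nr^2,\qquad \mu=1-2p,\qquad L=\log\frac{1-p}{p},\qquad \psi(u)=1-(1-p)e^{-u}-pe^{u}.
\]
The function $\psi$ is concave, vanishes at $0$ and $L$, and has $\psi'(0)=\mu=-\psi'(L)$.
Our threshold constant is
\begin{equation}\label{eq:J}
J=J(p)=\max_{0\le u\le L}\Big(\sqrt{\mu u}+\sqrt{\psi(u)}\Big)^2 .
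\end{equation}
For instance, $J(0.1)\approx2.9$, and $J\sim\frac{27}{8}\mu^2$ as $p\to\frac12$.
In asymptotic statements, $p\in(0,\frac12)$ is fixed and $n\to\infty$.
An event holds \emph{with high probability} if its probability tends to one.

\section{Main Results}

The spectral method labels node $i$ with the sign of $v_1(A)_i$.
We first treat the proportion of correct labels and then the angle.
The lemmas behind both results close the section, and complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Correct Proportion Recovery Guarantees}

\begin{theorem}\label{thm:upper}
On smoothed graphs, the proportion of errors decays exponentially in $N=nr^2$.
Precisely, if $N\to\infty$, then uniformly over all $r$-smoothed $P$,
\[
\Exp\big[1-\rho(v_1(A),y^*)\big]\le e^{-(J-o(1))N}+n^{-2}.
\]
In particular, if $JN\ge(1+\gamma)\log n$ for a fixed $\gamma>0$, then $\rho(v_1(A),y^*)=1$ with high probability.
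\end{theorem}
\begin{proof}[Proof sketch]
By Lemmas~\ref{lem:cut} and~\ref{lem:cone}, the dominant eigenvector is almost positive, even after one node is removed.
By Lemma~\ref{lem:transfer}, that node is labeled correctly if a weighted vote of its neighbors is correct, and the weights are independent of its edges.
Neighbors of very large weight can harm this vote.
By Lemma~\ref{lem:profile}, they also raise the total weight of the light nodes, and Lemma~\ref{lem:psi} shows that this gain covers the harm.
\end{proof}

The next theorem shows that both the condition $N\to\infty$ and the constant $J$ are optimal.

\begin{theorem}\label{thm:lower}
In each of the following cases, there are connected graphs $G'$ such that the stated bound holds with high probability on $G'\cup G(n,r)$.
\begin{enumerate}
\item[(a)] If $N\to\infty$ and $JN\le(1-\gamma)\log n$ for a fixed $\gamma>0$, then $1-\rho(v_1(A),y^*)\ge e^{-(J+o(1))N}$.
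\item[(b)] If $N$ is bounded, then $1-\rho(v_1(A),y^*)$ is at least a positive constant.
\item[(c)] If $nr\le n^{o(1)}$ and $\alpha>\frac12$ is fixed, then $\rho(v_1(A),y^*)<\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For (a) and (b), we plant a clique that attracts the eigenvector, but in which the other nodes have only $O(1+N)$ neighbors on average.
For (c), we hang trees from the clique, so that a typical label is decided by a single noisy path.
\end{proof}

\begin{remark}
Part (c) applies to $r=\log^6n/n$, and so contradicts Corollary~5 of~\cite{zheng} as stated, for every $\alpha>\frac12$.
The derivation of that corollary does not control the difference between the maximum and average degrees, which is polynomially large in our examples.
The obstruction is specific to the method, since maximum likelihood needs only edge connectivity of order $\log n$~\cite{csg}.
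\end{remark}

\begin{remark}
For an empty base graph, the exact recovery threshold is $nr(\sqrt{1-p}-\sqrt p)^2=\log n$~\cite{abbs,hwx}, and a spectral algorithm attains it~\cite{dhara}.
For semirandom block models, Bhaskara et al.~\cite{bhaskara} prove exact recovery with the unnormalized Laplacian, assuming either edge probabilities within a constant factor of the signal or an eigen gap of at least $\sqrt n$.
Lee, Makur and Singh~\cite{lee} analyze spectral ranking on $r$-smoothed graphs under a spectral gap condition.
Theorem~\ref{thm:upper} assumes only the lower bound $P_{ij}\ge r$.
\end{remark}

\subsection{Angle Deviation Guarantees}

\begin{theorem}\label{thm:angle}
The worst-case angle does not depend on the noise level, to first order.
Precisely, suppose that $N\to\infty$ and $N\le\log^2n$.
For every $r$-smoothed $P$, with high probability,
\[
|\cos\theta(v_1(A),y^*)|\ge(1-o(1))\sqrt{27r/4}.
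\]
There are connected graphs $G'$ such that, on $G'\cup G(n,r)$, this cosine is $(1+o(1))\sqrt{27r/4}$ with high probability.
\end{theorem}
\begin{proof}[Proof sketch]
Lemma~\ref{lem:profile} limits the mass on large entries of the eigenvector.
A clique of $3nr$ nodes attains the limit.
\end{proof}

\begin{remark}
The passage from angles to signs in~\cite{zheng}, which also appears in~\cite{fasino}, requires a cosine above $1/\sqrt2$.
Just above our exact recovery threshold, the cosine can be $n^{-1/4+o(1)}$ while every label is correct.
\end{remark}

\subsection{Intermediate Lemmas}

For $i\in V$ and $t\in[0,1]$, let $A^{i,t}$ be $A$ with row and column $i$ multiplied by $t$.
Our first lemma takes the place of a spectral norm bound.
It is a weighted version of the usual cut norm estimate; see, e.g.,~\cite{gv}.

\begin{lemma}\label{lem:cut}
There is an absolute constant $C_0$ such that the following holds with probability at least $1-n^{-3}$.
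Let $f$ be $\one$ or any column of $P$, and suppose that $\tau\ge C_0^2$ satisfies
\begin{equation}\label{eq:tau}
f^\top PEe_j\ge\tau\,(\norm f_1+d_j+\log n)\quad\text{for all }j.
\end{equation}
Let $W$ be $E-P$ or any of the matrices $A^{i,t}-\mu P$.
Then
\[
f^\top|Wx|\le \frac{C_0}{\sqrt\tau}\,f^\top PEy\qquad\text{whenever }y\ge0\text{ and }|x|\le Ey.
\]
\end{lemma}

The next lemma is a Perron--Frobenius theorem for matrices satisfying such bounds.
Invariant cones go back to Krein and Rutman~\cite{kr}.
The results of~\cite{trh,fasino} also allow negative entries, but require the matrix to be close in angle to the all-ones matrix.

\begin{lemma}\label{lem:cone}
Suppose that $P^2E>0$ and $\epsilon\le\mu^2/16$.
Let $B$ be symmetric with $|B|\le E$, and suppose that
\[
P|(B-\mu P)x|\le\epsilon P^2Ey\quad\text{and}\quad P|(E-P)x|\le\epsilon P^2Ey
\]
whenever $y\ge0$ and $|x|\le Ey$.
Then $\lambda=\lambda_1(B)$ is positive and simple, and $v=v_1(B)$ can be oriented so that
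\begin{equation}\label{eq:cone}
Pv>0,\qquad P|v|\le2Pv,\qquad PE|v|\le\frac{4\lambda}{\mu}Pv.
\end{equation}
\end{lemma}

Leave-one-out arguments~\cite{afwz} usually show that removing a node barely moves the eigenvector.
For signs, no such estimate is needed.

\begin{lemma}\label{lem:transfer}
Fix $i$.
Suppose that for every $t\in[0,1]$, the eigenvalue $\lambda_1(A^{i,t})$ is positive and simple, with a unit eigenvector $v^t$ satisfying $Pv^t>0$.
If $(Av^0)_i>0$, then $v^1_i>0$.
\end{lemma}

The following lemma describes positive approximate eigenvectors of smoothed matrices.

\begin{lemma}\label{lem:profile}
Consider a sequence of $r$-smoothed matrices $P$ with $r\to0$, and vectors $x>0$ with $\kappa=\norm x_1$.
Suppose that $Px=(1+o(1))\kappa x$ uniformly over entries, and that $nr/\kappa\to b>0$.
Put $a=1-b$, fix $\delta>0$, and define the light nodes $S=\{j:x_j\le\delta\}$ and the hubs $H=\{j:x_j>a+\delta\}$.
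Then $b\le1$, $\norm x_\infty\le1+o(1)$, $|H|=O(N)$, and
\begin{equation}\label{eq:profile}
r\sum_{j\in S}x_j\ge(1-o(1))\Big(N+\sum_{j\in H}x_j(x_j-a)\Big).
\end{equation}
\end{lemma}

Finally, we need two bounds on $\psi$.
The first is the Kearns--Saul inequality~\cite{ks}.

\begin{lemma}\label{lem:psi}
For all real $u$, we have $\log(1-\psi(u))\le\mu u\,(u/L-1)\le-\psi(u)$.
\end{lemma}
\begin{proof}
With $z=(u-L/2)^2$, we have $1-\psi(u)=\cosh\sqrt z/\cosh(L/2)$.
This function of $z$ is convex, by its power series.
Its logarithm is concave, because $\tanh(w)/w$ decreases for $w>0$.
Both have slope $\tanh(L/2)/L=\mu/L$ at $z=L^2/4$.
Compare each with its tangent line there, and use $z-L^2/4=u(u-L)$.
\end{proof}

\section{Guarantees for Different Classes of Graphs}

We first record the answer to the question in the introduction.

\begin{corollary}
Let $G=G'\cup G(n,r)$ and fix $\gamma>0$.
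We have $\rho(v_1(A),y^*)\to1$ in probability for every sequence of connected graphs $G'$ if and only if $nr^2\to\infty$.
If $Jnr^2\ge(1+\gamma)\log n$, exact recovery holds with high probability for every such sequence.
If $Jnr^2\le(1-\gamma)\log n$, it fails with high probability for some such sequence.
\end{corollary}
\begin{proof}
The positive statements follow from Theorem~\ref{thm:upper}.
For the negative ones, every subsequence has a further subsequence on which $N$ is bounded or tends to infinity, and Theorem~\ref{thm:lower} applies.
\end{proof}

Taking $P=E$ gives a guarantee for fixed graphs, in terms of the parameter
\[
\tau_G=\min_{i,j\in V}\frac{(E^3)_{ij}}{d_i+d_j+\log n}.
\]

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that every graph with $\mu^4\tau_G\ge C$ satisfies
\[
\Exp\big[1-\rho(v_1(A),y^*)\big]\le\exp(-\mu^4\tau_G/128)+n^{-3}.
\]
\end{theorem}

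\begin{corollary}
Suppose that all degrees of $G$ are at least $\log n$, and that any two nodes have at least $t$ common neighbors.
If $t\to\infty$, then $\rho(v_1(A),y^*)\to1$ in probability.
If $t\ge400\mu^{-4}\log n$, then all labels are recovered with high probability.
\end{corollary}
\begin{proof}
All entries of $E^2$ are at least $t$.
Hence $(E^3)_{ij}\ge t\max(d_i,d_j)$ and $\tau_G\ge t/3$.
\end{proof}

This covers every graph of minimum degree at least $(n+t)/2$.
One example is a pair of cliques of size $n/2$ joined by a $t$-regular bipartite graph, with $t\ge2$.
Its eigen gap is at most $2t$, so the bounds of~\cite{zheng} require $t$ to be at least of order $\sqrt{n\log n}$.

\section{Concluding Remarks}

On smoothed graphs, the signs of the dominant eigenvector become reliable at densities where its direction is still uninformative.
Three cases are not settled here.
We have not determined the worst-case accuracy when $nr=n^{\beta}$ with $0<\beta<\frac12$.
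Our base graph is chosen before the random edges and the noise, and an adaptive choice may change the threshold.
Finally, the sharp constant is proved only for fixed $p$.

\begin{thebibliography}{99}\small
\bibitem{abbs} E.~Abbe, A.~Bandeira, A.~Bracher, A.~Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Trans. Netw. Sci. Eng.}, 2014.
\bibitem{afwz} E.~Abbe, J.~Fan, K.~Wang, Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020.
\bibitem{bello} K.~Bello, J.~Honorio. Exact inference in structured prediction. \emph{NeurIPS}, 2019.
\bibitem{bhaskara} A.~Bhaskara, A.~Jha, M.~Kapralov, N.~Manoj, D.~Mazzali, W.~Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315, 2024.
\bibitem{csg} Y.~Chen, C.~Suh, A.~Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Inf. Theory}, 2016.
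\bibitem{dz} A.~Dembo, O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{dhara} S.~Dhara, J.~Gaudio, E.~Mossel, C.~Sandon. Spectral recovery of binary censored block models. \emph{SODA}, 2022.
\bibitem{fasino} D.~Fasino, F.~Tudisco. Localization of dominant eigenpairs and planted communities by means of Frobenius inner products. arXiv:1602.05459, 2016.
\bibitem{foster} D.~Foster, D.~Reichman, K.~Sridharan. Inference in sparse graphs with pairwise measurements and side information. \emph{AISTATS}, 2018.
\bibitem{globerson} A.~Globerson, T.~Roughgarden, D.~Sontag, C.~Yildirim. How hard is inference for structured prediction? \emph{ICML}, 2015.
\bibitem{gv} O.~Gu\'edon, R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{hwx} B.~Hajek, Y.~Wu, J.~Xu. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. \emph{IEEE Trans. Inf. Theory}, 2016.
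\bibitem{jmr} A.~Javanmard, A.~Montanari, F.~Ricci-Tersenghi. Phase transitions in semidefinite relaxations. \emph{PNAS}, 2016.
\bibitem{ks} M.~Kearns, L.~Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem{kr} M.~Krein, M.~Rutman. Linear operators leaving invariant a cone in a Banach space. \emph{Uspekhi Mat. Nauk}, 1948.
\bibitem{krs} M.~Krivelevich, D.~Reichman, W.~Samotij. Smoothed analysis on connected graphs. \emph{SIAM J. Discrete Math.}, 2015.
\bibitem{lee} D.~Lee, A.~Makur, J.~Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.
\bibitem{trh} P.~Tarazaga, M.~Raydan, A.~Hurman. Perron--Frobenius theorem for matrices with some negative entries. \emph{Linear Algebra Appl.}, 2001.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
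\bibitem{zheng} V.~Zheng, J.~Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527, 2026.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

We use the following two standard results.

\begin{lemma}[Bernstein inequalities; see~\cite{tropp}]\label{lem:bernstein}
Let $X_k$ be independent centered random variables with $|X_k|\le M$ and $\sum_k\Exp X_k^2\le\nu$.
For $u>0$, their sum exceeds $\sqrt{2\nu u}+2Mu/3$ with probability at most $e^{-u}$.
For independent centered symmetric $n\times n$ matrices with $\norm{X_k}\le M$ and $\norm{\sum_k\Exp X_k^2}\le\nu$, the norm of the sum exceeds the same quantity with probability at most $2ne^{-u}$.
\end{lemma}

\begin{lemma}[G\"artner--Ellis lower bound, Theorem 2.3.6 in~\cite{dz}]\label{lem:ge}
Let $Y_n$ be real random variables and let $N\to\infty$.
Suppose that $N^{-1}\log\Exp e^{uY_n}\to\Phi(u)$ for all real $u$, with $\Phi$ finite and differentiable.
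Then, for every open set $O$,
\[
\liminf N^{-1}\log\Prob(Y_n/N\in O)\ge-\inf_{z\in O}\sup_u\,(zu-\Phi(u)).
\]
\end{lemma}

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

It suffices to prove the bound with $2n^{-3}$ in place of $n^{-2}$ when $N\le\log^2n$.
Indeed, for larger $N$ we may decrease $r$ until $N=\log^2n$, and the resulting bound is below $n^{-2}$.
In particular, we may assume $r\to0$.

\paragraph{Step 1: Almost positivity.}
Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:cut} holds and that all degrees are at least $nr/2$.
Since $nr\ge\sqrt n$, we have $\Prob(\mathcal G^c)\le2n^{-3}$ for large $n$.
Let $f$ be $\one$ or a column of $P$.
Then $\norm f_1\ge nr$ and $f^\top PEe_j\ge r\norm f_1d_j$, so \eqref{eq:tau} holds on $\mathcal G$ with $\tau=N/4$.
Thus Lemma~\ref{lem:cone} applies to every $A^{i,t}$, with $\epsilon=2C_0/\sqrt N$.

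A dominant eigenpair $(\lambda,v)$ of any of these matrices satisfies $|v|\le Ey$ for $y=|v|/\lambda$, and $PEy\le(4/\mu)Pv$ by \eqref{eq:cone}.
Using Lemma~\ref{lem:cut} once more, we obtain
\begin{equation}\label{eq:adm}
\begin{gathered}
\lambda>0,\qquad Pv>0,\qquad P|v|\le2Pv,\qquad \lambda\norm v_\infty\le\norm v_1,\\
f^\top|\lambda v-\mu Pv|\le(4\epsilon/\mu)\,f^\top Pv\quad\text{for $f=\one$ and all columns $f$ of $P$.}
\end{gathered}
\end{equation}
For any pair satisfying \eqref{eq:adm}, set $\kappa=\lambda/\mu$ and $x=Pv/\kappa>0$, and scale $v$ so that $\norm x_1=\kappa$.
The last inequality becomes $f^\top|v-x|\le(4\epsilon/\mu^2)f^\top x$.
Since $Pv=\kappa x$, it follows that
\begin{equation}\label{eq:approx}
\norm{v-x}_1=o(\kappa),\qquad P|v-x|\le o(1)Px,\qquad Px=(1+o(1))\kappa x,\qquad \norm v_\infty\le2/\mu .
\end{equation}

\paragraph{Step 2: Reduction to a vote with fixed weights.}
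Orient $v_1(A)$ as in Lemma~\ref{lem:cone}.
Fix $i$, and let $(\lambda,v)$ be the dominant eigenpair of $A^{i,0}$.
On $\mathcal G$, Lemma~\ref{lem:transfer} shows that $v_1(A)_i\le0$ implies $(Av)_i\le0$.
The event that $\lambda$ is simple and that \eqref{eq:adm} holds contains $\mathcal G$, and it is determined by $A^{i,0}$.
This matrix is independent of row $i$ of $A$.
It therefore suffices to show that
\begin{equation}\label{eq:goal}
\Prob((Av)_i\le0)\le e^{-(J-o(1))N}
\end{equation}
uniformly over \emph{deterministic} pairs that satisfy \eqref{eq:adm} and $v_i=0$.
For this we consider an arbitrary sequence of choices of $(P,i,\lambda,v)$, and we may pass to subsequences.

For every $s\ge0$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Prob((Av)_i\le0)\le\prod_j\big(1-P_{ij}\psi(sv_j)\big).
\end{equation}
We have $\psi(u)\ge\mu u-u^2$ for $|u|\le1$.
Taking $s=\mu/(4\norm v_\infty)$ and using $P|v|\le2Pv$, we get
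\begin{equation}\label{eq:crude}
\Prob((Av)_i\le0)\le\exp\Big(-\frac{\mu^2(Pv)_i}{8\norm v_\infty}\Big).
\end{equation}
By \eqref{eq:approx}, this proves \eqref{eq:goal} if $(Pv)_i\ge16JN/\mu^3$.
Otherwise $r\kappa\le(Px)_i=O(N)$, with a constant depending only on $p$.
Passing to a subsequence, we then have $nr/\kappa\to b>0$, and Lemma~\ref{lem:profile} applies with $a=1-b$.

\paragraph{Step 3: The choice of $s$.}
Let $\sigma$ be a maximizer in \eqref{eq:J}.
Then $\sigma>0$, and $\sigma<L$ because $\sqrt\psi$ has slope $-\infty$ at $L$.
Put $c=\psi(\sigma)/\sigma$.
By the definition of $J$ and the second inequality in Lemma~\ref{lem:psi},
\begin{equation}\label{eq:c}
J=\sigma(\sqrt\mu+\sqrt c)^2,\qquad 0<c<\mu,\qquad \mu\sigma/L\le\mu-c .
\end{equation}
We choose $s=Jb/(\mu b+ca)$, which is at most $J/c$.
The Cauchy--Schwarz inequality gives $\mu b+ca\ge ab(\sqrt\mu+\sqrt c)^2$, and hence $sa\le\sigma$.
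We claim that
\begin{equation}\label{eq:hub}
\mu\,(su/L-1)\le(\mu-c)(u-a)\qquad\text{for all }u\in[a,1].
\end{equation}
Both sides are affine in $u$, so we check the endpoints.
At $u=a$, the left side is negative.
For $u=1$, put $\beta=(\mu-c)b$, so that $\mu b+ca=c+\beta$.
By \eqref{eq:c} and Cauchy--Schwarz,
\[
\frac{\mu s}{L}=\frac{\mu\sigma}{L}\cdot\frac{b(\sqrt\mu+\sqrt c)^2}{c+\beta}\le\frac{(\sqrt{\mu\beta}+\sqrt{\beta c})^2}{\beta+c}\le\mu+\beta,
\]
which is \eqref{eq:hub} at $u=1$.

\paragraph{Step 4: The exponent.}
Since $1-P_{ij}\psi\ge2\sqrt{p(1-p)}$, the function $u\mapsto\log(1-P_{ij}\psi(su))$ has derivative $O(P_{ij})$ on $|u|\le2/\mu$.
Replacing $v$ by $x$ in \eqref{eq:chernoff} thus changes the logarithm of the product by $O((P|v-x|)_i)=o(N)$.
It remains to bound from below the sum of the terms $I_j=-\log(1-P_{ij}\psi(sx_j))$.

Fix $\delta>0$ with $\sigma+J\delta/c\le L$, and let $S$ and $H$ be as in Lemma~\ref{lem:profile}.
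Put $Q=\sum_{j\in H}x_j(x_j-a)$, which is $O(N)$.
Below, the constants in $O(\delta)$ and $O(\delta N)$ depend only on $p$.

If $j\notin H$, then $sx_j\le\sigma+s\delta\le L$.
So $\psi(sx_j)\ge0$, and $I_j\ge r\psi(sx_j)$.
The function $\psi(u)/u$ is decreasing and Lipschitz on $[0,L]$, with values $\mu$ at $0$ and $c$ at $\sigma$.
Hence $\psi(sx_j)\ge(c-O(\delta))sx_j$ for $j\notin H$, and $\psi(sx_j)\ge(\mu-O(\delta))sx_j$ for $j\in S$.
Moreover, $r\sum_{j\notin H}x_j=r\kappa-O(rN)=N/b+o(N)$.
With \eqref{eq:profile}, this gives
\[
\sum_{j\notin H}I_j\ge s\Big(\frac{cN}{b}+(\mu-c)(N+Q)\Big)-O(\delta N)-o(N).
\]
If $j\in H$, then by Lemma~\ref{lem:psi}, \eqref{eq:hub} and $x_j\le1+o(1)$,
\[
I_j\ge-\max\{0,\log(1-\psi(sx_j))\}\ge-s(\mu-c)\,x_j(x_j-a)-o(1).
\]
As $|H|=O(N)$, the hubs contribute at least $-s(\mu-c)Q-o(N)$.
The terms in $Q$ cancel, and
\[
\sum_jI_j\ge sN\,\frac{\mu b+ca}{b}-O(\delta N)-o(N)=(J-O(\delta)-o(1))N.
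\]
Since $\delta$ can be arbitrarily small, \eqref{eq:goal} follows.
The statement on exact recovery follows from $\Prob(\rho<1)\le n\Exp[1-\rho]$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $\tO$ hides powers of $\log n$.
All estimates on random quantities hold with high probability, uniformly over nodes.

\paragraph{Step 1: The eigenvector on a dominant clique.}
Let $K$ be a set of $k\ge n^{\Omega(1)}$ nodes, and suppose that
\begin{equation}\label{eq:clique}
\begin{gathered}
\norm{A-\mu\one_K\one_K^\top}\le2\mu k/3,\qquad \norm{A\one_K-\mu k\one_K}=\tO(k),\\
(A\one_K)_j=\mu k+\tO(\sqrt k)\quad\text{and}\quad d_j=O(k)\quad\text{for }j\in K.
\end{gathered}
\end{equation}
By Weyl's inequality, $\lambda_2(A)\le2\mu k/3$.
Let $\lambda=\lambda_1(A)$, and write $\one_K=v+w$, where $v$ is a multiple of $v_1(A)$ and $w\perp v_1(A)$.
Then
\[
(\lambda-\mu k)^2\norm v^2+(\mu k/3)^2\norm w^2\le\norm{A\one_K-\mu k\one_K}^2=\tO(k^2).
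\]
Thus $\norm w=\tO(1)$ and $\norm v\sim\sqrt k$, which bounds $\lambda-\mu k$.
For $j\in K$, we have $\lambda v_j=(A\one_K)_j-(Aw)_j$ and $|(Aw)_j|\le\sqrt{d_j}\norm w$.
Therefore
\begin{equation}\label{eq:flat}
\lambda=\mu k+\tO(\sqrt k),\qquad v_j=1+\tO(k^{-1/2})\quad\text{for }j\in K.
\end{equation}

\paragraph{Step 2: A clique with pendant nodes.}
Suppose that $N\le\log^2n$ and $\max(\sqrt n,2nr)\le k=\tO(\sqrt n)$.
Let $G'$ consist of a clique $K$ of size $k$, and one edge from each node of $U=V\setminus K$ to $K$.
Each clique node receives at most $\lceil n/k\rceil$ of these edges.
For $i\in U$, let $T_i=(A\one_K)_i$.
These variables are independent and identically distributed.
Each is the sum of one noisy sign and of $k-1$ noisy signs that are present with probability $r$.

All degrees are $O(k)$, and each node of $U$ has $\tO(1)$ neighbors in $K$.
Lemma~\ref{lem:bernstein} gives $\norm{A-\Exp A}=\tO(\sqrt k)$ and $(A\one_K)_j=\mu k+\tO(\sqrt k)$ on $K$.
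The pendant edges form disjoint stars, so $\norm{\Exp A-\mu\one_K\one_K^\top}\le\mu nr+O(\sqrt k)$.
Since $nr\le k/2$ and $n\le k^2$, conditions \eqref{eq:clique} hold, and so does \eqref{eq:flat}.

Let $W$ be the restriction of $A-\mu r\one\one^\top$ to $U\times U$, which is independent of $T$.
Put $h=\mu r\sum_{i\in U}v_i$.
The eigenvalue equation on $U$ reads
\[
\lambda v_U=Wv_U+g,\qquad g=T+h\one+\xi,\qquad \norm\xi_\infty=\tO(n^{-1/4}).
\]
The rows of $W$ have $\ell_1$ norm $\tO(\sqrt n)$.
By Lemma~\ref{lem:bernstein}, conditionally on $T$, each of $\norm W$, $\norm{WT}_\infty$ and $\norm{W\one}_\infty$ is $\tO(n^{1/4})$.
Expand $\lambda v_U=\sum_{m\ge0}(W/\lambda)^mg$.
The term $m=1$ has $\ell_\infty$ norm $(1+|h|)\tO(n^{-1/4})$, and so does the term $m=2$, by the bound on the rows.
The terms $m\ge3$ have total Euclidean norm $\tO(n^{-3/4})\norm g=(1+|h|)\tO(n^{-1/4})$.
Hence
\[
\lambda v_i=T_i+h+(1+|h|)\tO(n^{-1/4})\qquad\text{for }i\in U.
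\]
Sum this over $U$ and multiply by $\mu r/\lambda$.
With $b=nr/k\le\frac12$, we have $\mu r|U|/\lambda=b+\tO(n^{-1/4})$, and the average of the $T_i$ is $\mu(1+kr)+\tO(n^{-1/2})$.
Solving for $h$ and using $bkr=N$ gives
\begin{equation}\label{eq:outside}
h=h_0+o(1),\qquad \lambda v_i=T_i+h_0+o(1)\quad\text{for }i\in U,\qquad\text{where } h_0=\frac{\mu(N+b)}{1-b}.
\end{equation}
Since $\Prob(T_i\ge1)\ge(1-p)/2$, at least $n/5$ entries of $v$ are positive.
To bound $1-\rho$ from below, it remains to count negative entries.

\paragraph{Step 3: Part (a).}
Take $\sigma$ and $c$ from \eqref{eq:c}.
Let $b_*=\sqrt c/(\sqrt\mu+\sqrt c)<\frac12$ and $k=\lceil nr/b_*\rceil$.
Then $h_0/N\to\mu/(1-b_*)$, and $N^{-1}\log\Exp e^{-uT_i}\to-\psi(u)/b_*$ for every $u$.
The rate function in Lemma~\ref{lem:ge} is finite and convex, hence continuous.
So
\[
\Prob(T_i<-h_0-1)\ge\exp\Big(-N\sup_u\Big[\frac{\mu u}{1-b_*}+\frac{\psi(u)}{b_*}\Big]-o(N)\Big).
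\]
The first-order condition in \eqref{eq:J} is $\psi'(\sigma)=-\sqrt{\mu c}$.
It shows that the concave function in brackets is stationary at $u=\sigma$, where it equals $\sigma(\sqrt\mu+\sqrt c)^2=J$.
The number of $i\in U$ with $T_i<-h_0-1$ is therefore binomial with mean at least $ne^{-(J+o(1))N}\ge n^{\gamma-o(1)}$.
With high probability it exceeds half its mean.
All these nodes have $v_i<0$ by \eqref{eq:outside}.

\paragraph{Step 4: Part (b).}
Take $k=\lceil2nr+\sqrt n\rceil$.
Then $kr$ is bounded, and $h_0\le2(N+\sqrt N)$.
If $N\le1/25$, then $h_0<\frac12$, and $T_i=-1$ with probability at least $p(1-r)^k$.
If $N>1/25$, then $kr$ is also bounded away from zero.
In this case, with probability bounded away from zero, node $i$ has exactly $\lceil h_0\rceil+1$ neighbors in $K$ and all these edges are flipped.
In both cases, $T_i+h_0\le-\frac12$ for a positive proportion of the nodes of $U$, and \eqref{eq:outside} applies.

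\paragraph{Step 5: Part (c).}
Fix $\ell\ge1$ with $(1+\mu^\ell)/2<\alpha$.
Let $m=\lfloor n^{1/(2\ell+2)}\rfloor$ and $k=\lfloor n/(1+m+\dots+m^\ell)\rfloor\sim m^{\ell+2}$.
Let $G'$ consist of a clique $K$ of size $k$, each of whose nodes is the root of a complete $m$-ary tree of depth $\ell$.
Attach the $O(m^\ell)$ remaining nodes to distinct clique nodes.
The trees have $km^\ell\sim n$ leaves.

Every node has at most $n^{o(1)}$ random edges.
After deleting the edges inside $K$, the maximum degree is thus $\Delta=(1+o(1))m$, and $\Delta^2=o(k)$.
This part of $A$ has norm at most $\Delta$.
Applying Lemma~\ref{lem:bernstein} to the edges inside $K$ now gives \eqref{eq:clique}, and hence \eqref{eq:flat}.

For $i\notin K$, iterate the eigenvalue equation.
Since $\Delta<\lambda$, this expresses $v_i$ as a convergent sum over walks from $i$, stopped at their first visit to $K$.
A walk of length $t$ contributes $(1+o(1))\lambda^{-t}$ times the product of its signs.
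Walks longer than $\ell$ contribute $O((\Delta/\lambda)^{\ell+1})=o(\lambda^{-\ell})$ in total.

Counting from their ends in $K$, the number of such walks of length at most $\ell$, over all $i\notin K$, is at most $k(\Delta+\dots+\Delta^\ell)=(1+o(1))km^\ell$.
Each leaf has one, namely its tree path, so all but $o(n)$ leaves have no other.
For these leaves, the sign of $v_i$ is the product of the signs on the tree path.
That product has mean $\mu^\ell$, and the $k$ trees are independent.
By the law of large numbers, $\rho(v_1(A),\one)=(1+\mu^\ell)/2+o(1)<\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:angle}}

Work on the event $\mathcal G$ of Appendix~\ref{app:upper}, and apply \eqref{eq:approx} to the dominant eigenpair of $A$.
It gives
\[
\cos^2\theta(v,\one)=(1+o(1))\frac{\kappa^2}{n\norm v^2},\qquad \norm v^2\le\norm v_\infty\norm v_1\le(2+o(1))\frac\kappa\mu .
\]
If $\kappa\ge14nr/\mu$, the squared cosine is at least $(7-o(1))r$.
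Otherwise, pass to a subsequence with $nr/\kappa\to b>0$ and apply Lemma~\ref{lem:profile}.
By \eqref{eq:profile}, the entries of $x$ outside $S$ sum to at most $(a+o(1))\kappa$.
Since $v$ and $x$ have bounded entries and $|H|=O(N)=o(\kappa)$,
\[
\norm v^2=\norm x^2+o(\kappa)\le\delta\kappa+(a+\delta)a\kappa+o(\kappa)\le(a^2+2\delta+o(1))\kappa .
\]
Thus $\cos^2\theta(v,\one)\ge(1-o(1))\,r/(ba^2+2\delta)$.
The lower bound follows because $b(1-b)^2\le4/27$ and $\delta$ is arbitrary.

For equality, use Step~2 of Appendix~\ref{app:lower} with $k=\lceil3nr\rceil$.
By \eqref{eq:flat} and \eqref{eq:outside}, we have $\norm v^2\sim k$ and $\one^\top v\sim k+h_0/(\mu r)\sim3k/2$.
Hence $\cos^2\theta(v,\one)\sim9k/(4n)\sim27r/4$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Take $P=E$ and $C=256C_0^2$.
Every column of $E$ satisfies \eqref{eq:tau} with $\tau=\tau_G$.
On the event of Lemma~\ref{lem:cut}, Lemma~\ref{lem:cone} therefore applies to every $A^{i,t}$.
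Let $(\lambda,v)$ be the dominant eigenpair of $A^{i,0}$.
Using \eqref{eq:cone} twice gives $E^3|v|\le(4\lambda/\mu)^2Ev$.
On the other hand, $\lambda|v|\le E|v|$ gives
\[
(E^3|v|)_i\ge\tau_G\sum_jd_j|v_j|\ge\tau_G\lambda\norm v_1\ge\tau_G\lambda^2\norm v_\infty .
\]
Hence $(Ev)_i\ge\mu^2\tau_G\norm v_\infty/16$.
This inequality and \eqref{eq:cone} depend only on $A^{i,0}$.
Condition on that matrix, as in Step~2 of Appendix~\ref{app:upper}, and apply Lemma~\ref{lem:transfer} and \eqref{eq:crude}. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

Fix $j$, condition on row $j$ of $A$, and let $T$ be the neighborhood of $j$.
Fix $S\subseteq V$.
The maximum of $\one_S^\top|Wx|$ over $|x|\le\one_T$ is the maximum of $\xi^\top W\zeta$ over sign vectors $\xi$ and $\zeta$ supported on $S$ and $T$.

First let $W$ be $A-\mu P$ or $E-P$.
Its diagonal and its $j$-th row and column contribute $O(|S|+|T|)$ to $\xi^\top W\zeta$.
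The rest is the sum of the independent centered terms $W_{kl}(\xi_k\zeta_l+\xi_l\zeta_k)$, over $k<l$ different from $j$.
These terms are bounded by $4$, and their total variance is at most $2\,\one_S^\top P\one_T$.
Apply Lemma~\ref{lem:bernstein} with $u=|S|+|T|+7\log n$, and take a union bound over the $2^{|S|+|T|}$ choices of signs.
By the inequality of arithmetic and geometric means, with probability at least $1-n^{-7}$,
\begin{equation}\label{eq:sets}
\one_S^\top|Wx|\le\frac\epsilon2\,\one_S^\top PEe_j+\frac{C_1}{\epsilon}\,(|S|+d_j+\log n)
\quad\text{for all }|x|\le Ee_j\text{ and }\epsilon\in(0,1],
\end{equation}
where $C_1$ is an absolute constant.
Replacing $A$ by $A^{i,t}$ changes $\xi^\top W\zeta$ by at most $|S|+|T|$.
After increasing $C_1$, the same event gives \eqref{eq:sets} for all these matrices.

The vectors $f$ have at most $n^2+1$ nonempty level sets $\{k:f_k\ge z\}$, $z\in(0,1]$, in total.
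A union bound over these sets, all $j$ and the two matrices costs $2n(n^2+1)n^{-7}\le n^{-3}$.
Integrate \eqref{eq:sets} over $z$, which replaces $\one_S$ by $f$ and $|S|$ by $\norm f_1$.
Choose $C_0=\sqrt{2C_1}$ and $\epsilon=C_0/\sqrt\tau$.
By \eqref{eq:tau}, we get $f^\top|Wx|\le\epsilon f^\top PEe_j$ whenever $|x|\le Ee_j$.

Finally, if $|x|\le Ey$, then $x=\sum_jy_jx^{(j)}$, where $x^{(j)}_k=E_{kj}x_k/(Ey)_k$ and $0/0=0$.
Since $|x^{(j)}|\le Ee_j$, the triangle inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cone}}

Let $\mathcal K$ be the set of vectors $x$ for which there is a witness $y\ge0$ with
\[
|x|\le Ey,\qquad PEy\le(4/\mu)Px,\qquad P|x|\le2Px .
\]
This is a convex cone.
Since $P^2E>0$, neither $P$ nor $E$ has a zero row.
The second inequality therefore bounds $y$ in terms of $x$, so $\mathcal K$ is closed.
All three inequalities are strict for $x=E\one$ and $y=2\cdot\one$, so $\mathcal K$ has nonempty interior.

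Let $x\in\mathcal K$ be nonzero, with witness $y$.
Then $Px\ge0$ and $y\ne0$, so $P^2x\ge(\mu/4)P^2Ey>0$.
Also $\epsilon P^2Ey\le(\mu/4)P^2x$.
Applying the first hypothesis to $x$ and the second to $|x|$, we obtain
\[
PBx\ge\tfrac34\mu P^2x,\qquad P|Bx|\le\tfrac54\mu P^2x,\qquad PE|x|\le P^2|x|+\tfrac14P^2x\le\tfrac94P^2x .
\]
Consequently, in every coordinate,
\begin{equation}\label{eq:strict}
P|Bx|<2PBx\qquad\text{and}\qquad PE|x|<(4/\mu)PBx .
\end{equation}
Since $|Bx|\le E|x|$, the vector $Bx$ lies in $\mathcal K$, with witness $|x|$.

Let $\mathcal U$ be the eigenspace of $\lambda$, and choose $x\in\mathcal K$ not orthogonal to $\mathcal U$.
For $M>\norm B$, the vectors $(B+MI)^mx/(\lambda+M)^m$ lie in $\mathcal K$ and converge to the projection of $x$ onto $\mathcal U$.
Hence $\mathcal C=(\mathcal K\cap\mathcal U)\setminus\{0\}$ is nonempty, and it is closed in $\mathcal U\setminus\{0\}$.

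For $v\in\mathcal C$, \eqref{eq:strict} shows that $\lambda>0$ and that \eqref{eq:cone} holds with strict inequalities.
These persist for all $v'\in\mathcal U$ near $v$, and then $v'\in\mathcal K$ with witness $|v'|/\lambda$.
So $\mathcal C$ is also open in $\mathcal U\setminus\{0\}$.
It does not contain $-v$, because $Pv>0$.
Thus $\mathcal U\setminus\{0\}$ is disconnected, which forces $\dim\mathcal U=1$. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Write $\lambda^t=\lambda_1(A^{i,t})$.
Simplicity and the orientation $Pv^t>0$ make $v^t$ continuous in $t$.
We have $\lambda^tv^t_i=t(Av^t)_i$.
So $v^0_i=0$, and $v^t_i>0$ for small $t>0$.

Suppose that $v^t_i=0$ for some $t>0$.
Then $(Av^t)_i=0$ and $A^{i,0}v^t=\lambda^tv^t$.
Moreover, $\lambda^t\ge(v^0)^\top A^{i,t}v^0=\lambda^0$.
Thus $v^t$ is a dominant eigenvector of $A^{i,0}$, and $v^t=v^0$.
This contradicts $(Av^0)_i>0$.
Hence $v^t_i$ stays positive on $(0,1]$. \qed

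\subsection{Proof of Lemma~\ref{lem:profile}}

Since $r\kappa\le(Px)_j\le\kappa$, all entries satisfy $r'\le x_j\le1+o(1)$, for some $r'=(1-o(1))r$.
Summing the lower bound gives $b\le1$.
Let $D_j=\sum_kP_{jk}$.
Since $P_{jk}\le1$,
\[
(Px)_j=\sum_kP_{jk}(x_k-r')+r'D_j\le\kappa-nr'+r'D_j .
\]
Dividing by $\kappa$ gives $x_j\le a+bD_j/n+o(1)$.
For $j\in H$, this yields $D_j\ge(1-o(1))(x_j-a)n/b$.

At most $\kappa/\delta=o(n)$ nodes lie outside $S$.
Hence $(P\one_S)_j\ge(1-o(1))nr$ for every $j$.
For $j\in H$, we use instead $(P\one_S)_j\ge D_j-o(n)$.
Since $x_j-a>\delta$ and $r\to0$, this gives
\[
(P\one_S)_j\ge(1-o(1))\big(nr+(x_j-a)n/b\big).
\]
By the symmetry of $P$,
\[
(1+o(1))\,\kappa\sum_{j\in S}x_j=x^\top P\one_S\ge(1-o(1))\Big(nr\kappa+\frac nb\sum_{j\in H}x_j(x_j-a)\Big).
\]
Multiplying by $r/\kappa$ proves \eqref{eq:profile}.
Its left side is at most $r\kappa=O(N)$, and every hub adds at least $\delta^2$ to the sum on its right side.
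Therefore $|H|=O(N)$. \qed

\end{document}
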